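\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\A{{\cal A}}
\def\F{{\cal F}}
\def\P{{\cal P}}
\def\hf{\hfill{$\Box$}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\begin{center}\Large{\bf A Zero--One Law at Infinity and Linear Programming Representation of Long-Run Values for Nonexpansive Stochastic Systems with a Noncompact State Constraint}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract.} We study discrete time stochastic control systems on an unbounded closed subset of $\R^m$, with controls in a compact set. The transition law is assumed to be nonexpansive in the Wasserstein distance of some order $p>1$ and to have finite moments of order $p$, bounded over the controls. No stability, irreducibility or nondegeneracy is assumed. We prove a zero--one law. Either a fractional moment of the state is bounded uniformly over time and over controls, or from every initial state some control spends a zero fraction of time in every bounded set. Suppose also that the controls which realize nonexpansivity at nearby states can be taken close. Then the sets of occupational measures converge in the Alexandroff compactification. For every continuous cost with a finite limit at infinity, the Abel and Ces\`aro limits exist at every initial state and equal the value of a linear programming problem with no duality gap. The order $p=1$ is known to suffice on compact spaces. We show that for $p=1$ both the zero--one law and the existence of the Ces\`aro limit can fail in the plane.

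\section{Introduction}\label{Intro}

The object of this paper is the controlled stochastic system
\begin{equation}\label{sys}
\begin{aligned}
&y(t+1)=f(y(t),u(t),\xi(t)),\quad t=0,1,\dots,\\
&y(0)=y_0,\qquad y(t)\in Y,\qquad u(t)\in U(y(t)).
\end{aligned}
\end{equation}
The set $Y$ is a closed unbounded subset of $\R^m$, which carries an arbitrary norm $|\cdot|$. The map $U(\cdot)$ is upper semicontinuous, and its values are compact subsets of a compact metric space $U_0$. The $\xi(t)$ are independent and identically distributed, $f$ is Borel, and the law $P(\cdot|y,u)$ of $f(y,u,\xi(t))$ is weakly continuous in $(y,u)$. The set
$$
G:=\{(y,u)\,|\ y\in Y,\ u\in U(y),\ P(Y|y,u)=1\}
$$
is closed. We assume viability: each $y\in Y$ has some $u$ with $(y,u)\in G$.

A $G$-valued process $(y(\cdot),u(\cdot))$ is {\em admissible} if it is adapted to a filtration $(\F_t)$ and the conditional law of $y(t+1)$ given $\F_t$ is $P(\cdot|y(t),u(t))$. Thus controls may depend on the past and may be randomized. Let $\A(y_0)$ be the class of admissible processes starting at $y_0$. For a bounded continuous cost $g:G\to\R$, put
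\begin{align}
V_\alpha(y_0)&:=(1-\alpha)\inf_{\A(y_0)}\E\sum_{t=0}^\infty\alpha^tg(y(t),u(t)),\label{Va}\\
V(S,y_0)&:=\frac1S\inf_{\A(y_0)}\E\sum_{t=0}^{S-1}g(y(t),u(t)).\label{VS}
\end{align}
Their limits as $\alpha\to1^-$ and $S\to\infty$ are the {\em Abel} and {\em Ces\`aro limits}. In general these need not exist, and they can differ when they do \cite{LS}.

The linear programming (LP) approach describes these limits through stationary measures. For compact $Y$ it is developed in \cite{GPS} and, for limits that depend on $y_0$, in \cite{AGG,BGS,BQR}. Shvartsman \cite{Sh} treated deterministic systems with unbounded $Y$ by adding a point at infinity. His results concern values minimized over the initial state, and the LP representation is obtained when optimal processes stay in a fixed bounded set. He proposed to extend the theory with a given initial state to unbounded $Y$. He also pointed out that the noncompact stochastic theory of \cite{BG} rests on a hypothesis about occupational measures which is hard to check.

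Without ergodicity, the standard condition on the dynamics under which the limits exist is nonexpansivity. The main results are due to Renault \cite{R} and Quincampoix and Renault \cite{QR}, to Buckdahn, Goreac and Quincampoix \cite{BGQ} for diffusions, and to Renault and Venel \cite{RV} and Venel and Ziliotto \cite{VZ} for Markov decision processes. All of them require a precompact set of states. This excludes, for example, additive Gaussian noise and queues with unbounded buffers.

We remove this requirement in discrete time. Let $D_p(\mu,\nu)$ be the least value of $(\E|X-X'|^p)^{1/p}$ over pairs $X,X'$ with laws $\mu,\nu$. Our assumptions involve a fixed $p>1$.

\medskip
(A1) {\em For all $(y,u)\in G$ and $y'\in Y$ there is $u'$ with $(y',u')\in G$ and}
$$D_p\big(P(\cdot|y,u),P(\cdot|y',u')\big)\le|y-y'|.$$

(A2) {\em For some $\bar y\in Y$, $\ \sup_{u:(\bar y,u)\in G}\int|x|^pP(dx|\bar y,u)<\infty$.}

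\medskip
(A3) {\em In (A1) one can take ${\rm dist}(u,u')\le\omega(|y-y'|)$, where $\omega$ is a fixed continuous nondecreasing function with $\omega(0)=0$.}
\medskip

If $G=Y\times U_0$ and $\E|f(y,u,\xi)-f(y',u,\xi)|^p\le|y-y'|^p$, then (A1) and (A3) hold with $u'=u$. Examples are storage models $f=(y+b(u,\xi))^+$ on the orthant, and systems $f=A(u,\xi)y+b(u,\xi)$ with $\E A^\top QA\le Q$ for a positive definite $Q$. Another example is a diffusion with Lipschitz coefficients, sampled at integer times and with the control held constant in between, such that
$$2\langle b(x,u)-b(x',u),x-x'\rangle+\|\sigma(x,u)-\sigma(x',u)\|^2\le0.$$

The difficulty on an unbounded set is that rare, very long excursions may carry {\em a part} of the occupational measure to infinity. The optimal value can then oscillate with the horizon. Our main result, Theorem \ref{T-01}, says that under (A1) and (A2) either no control can lose any mass, or some control loses all of it. When (A3) also holds, we deduce the convergence of the sets of occupational measures, and exact primal and dual LP formulas for both limits for costs with a finite limit at infinity (Theorem \ref{T-LP}). No hypothesis is placed on occupational measures or on optimal processes. Theorem \ref{T-ex} shows that $p>1$ cannot be weakened to $p=1$, although $p=1$ is enough for compact $Y$ \cite{RV,VZ}. Unbounded costs and controls varying in continuous time are not treated.

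The closest relatives of the zero--one law are the theorems that stability under each stationary control implies uniform stability, for irreducible countable models \cite{Fi} and for nondegenerate diffusions \cite{AB}. Their proofs rest on irreducibility, which is absent here.

Section \ref{Prelim} introduces occupational measures and a coupling, and Section \ref{Compact} the compactification. The zero--one law is proved in Section \ref{S-01} and the LP representation in Section \ref{S-LP}. Section \ref{S-ex} contains the counterexample.

\section{Occupational Measures and Preliminaries}\label{Prelim}

The {\em discounted} and {\em averaging occupational measures} of an admissible process assign to a Borel set $Q\subset G$ the masses
$$
(1-\alpha)\sum_{t=0}^\infty\alpha^t\,\Pr\{(y(t),u(t))\in Q\}
\quad\hbox{and}\quad
\frac1S\sum_{t=0}^{S-1}\Pr\{(y(t),u(t))\in Q\}.
$$
Let $\Gamma_\alpha(y_0)$ and $\Gamma(S,y_0)$ be the sets of these measures generated by $\A(y_0)$. They are convex, because the controller may randomize. The values \eqref{Va} and \eqref{VS} are the infima of $\int g\,d\gamma$ over them.

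We use the following standard facts (see \cite{BS}). Admissibility is preserved if, at a stopping time, one switches to an admissible process depending measurably on the state reached. If $\kappa$ is a finite stopping time, then conditionally on $\F_\kappa$ the shifted process has the law of a process in $\A(y(\kappa))$. Problem \eqref{VS} satisfies the dynamic programming equation and has an optimal control given by Borel feedbacks.

Write $B_r:=\{y\,|\ |y|\le r\}$, $\ P\varphi(y,u):=\int\varphi(x)P(dx|y,u)$, and $\|\cdot\|_p$ for the norm of $L^p(\Pr)$. Applying (A1) with $y'=\bar y$ and using (A2), we find a constant $c$ such that every admissible process satisfies
\begin{equation}\label{growth}
\big(\E[\,|y(t+1)|^p\,|\,\F_t]\big)^{1/p}\le|y(t)|+c.
\end{equation}

\begin{Lemma}\label{L-copy}
Assume (A1), where $p=1$ is allowed. Let $(y(\cdot),u(\cdot))\in\A(y_0)$ and $y_0'\in Y$. After enlarging the filtered probability space by independent randomness, there is a process $(y'(\cdot),u'(\cdot))\in\A(y_0')$ such that $|y(t)-y'(t)|^p$ is a supermartingale. Under (A3), it can be chosen with ${\rm dist}(u(t),u'(t))\le\omega(|y(t)-y'(t)|)$.
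\end{Lemma}

{\bf Proof.} For $(y,u,y')\in G\times Y$, consider the pairs $(u',\pi)$ such that $(y',u')\in G$ and $\pi$ is a coupling of $P(\cdot|y,u)$ and $P(\cdot|y',u')$ with $\int|x-x'|^pd\pi\le|y-y'|^p$. Under (A3), require also the bound on ${\rm dist}(u,u')$. These pairs form a nonempty compact set, and the resulting set-valued map has closed graph. Hence it has a Borel selection \cite[Theorem 28.8]{Ke}.

At time $t$, evaluate the selection at $(y(t),u(t),y'(t))$. This gives $u'(t)$ and $\pi$. Draw $y'(t+1)$ from the conditional law of the second coordinate of $\pi$, given that the first equals $y(t+1)$, using a new independent uniform variable. Add that variable to the filtration at time $t+1$. Given the past, the pair $(y(t+1),y'(t+1))$ then has law $\pi$. \hf

\bigskip

We call $y'(\cdot)$ a {\em copy} of $y(\cdot)$ from $y_0'$. The enlargement preserves admissibility and supermartingales, so copies can be copied in turn. By Jensen's inequality, $|y(t)-y'(t)|$ is also a supermartingale. Optional stopping and the maximal inequality give, for every finite stopping time $\kappa$ and every $\lambda>0$,
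\begin{equation}\label{copy}
\|y(\kappa)-y'(\kappa)\|_p\le|y_0-y_0'|,\qquad
\Pr\Big\{\sup_t|y(t)-y'(t)|>\lambda\Big\}\le\frac{|y_0-y_0'|}{\lambda}.
\end{equation}

\section{Compactification}\label{Compact}

As in \cite{Sh}, let $\bar Y$ and $\bar G=G\cup\{\infty_G\}$ be the one-point compactifications of $Y$ and $G$. A function $g\in C(\bar G)$ is continuous on $G$ and tends to a finite limit $g_\infty$ as $|y|\to\infty$, uniformly in $u$. Such a function is uniformly continuous on $G$. The space $\P(\bar G)$ of probability measures is compact and metrizable in the weak$^*$ topology, and we fix a metric on it. Define
\begin{align*}
W&:=\Big\{\gamma\in\P(G)\,\Big|\ \int_G(P\varphi-\varphi)\,d\gamma=0\quad\forall\varphi\in C(\bar Y)\Big\},\\
\Psi&:=\{\psi:Y\to\R\hbox{ bounded and continuous}\,|\ \psi(y)\le P\psi(y,u)\ \ \forall(y,u)\in G\}.
\end{align*}
We do not extend the dynamics to the point at infinity, so $f$ need not be proper.

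\begin{Proposition}\label{P-lim}
Let $\gamma_k\to\gamma$ in $\P(\bar G)$, where $\gamma_k\in\Gamma(S_k,y_0)$ and $S_k\to\infty$, or $\gamma_k\in\Gamma_{\alpha_k}(y_0)$ and $\alpha_k\to1^-$. Then
\begin{align}
&\int_G(P\varphi-\varphi)\,d\gamma=0\quad\hbox{for all }\varphi\in C(\bar Y),\label{c1}\\
&\int_G\psi\,d\gamma\ge\psi(y_0)\quad\hbox{for all }\psi\in\Psi\hbox{ with }\psi\le0.\label{c2}
\end{align}
\end{Proposition}

{\bf Proof.} A bounded continuous $h\ge0$ on $G$, extended by zero, is lower semicontinuous on $\bar G$. Hence
\begin{equation}\label{lsc}
\int_Gh\,d\gamma\le\liminf_k\int_Gh\,d\gamma_k.
\end{equation}
Let $\varphi\ge0$ be continuous with compact support in $Y$. By telescoping, $|\int(P\varphi-\varphi)\,d\gamma_k|$ is at most $2\max\varphi/S_k$ or $2(1-\alpha_k)\max\varphi$. Since $\int\varphi\,d\gamma_k\to\int_G\varphi\,d\gamma$, \eqref{lsc} gives $\int_GP\varphi\,d\gamma\le\int_G\varphi\,d\gamma$. So the measure $\int_GP(\cdot|y,u)\,d\gamma$ is dominated by the $y$-marginal of $\gamma|_G$. Both have total mass $\gamma(G)$, so they coincide. This proves \eqref{c1}.

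For $\psi\in\Psi$, the process $\psi(y(t))$ is a submartingale, so $\int\psi\,d\gamma_k\ge\psi(y_0)$. Now \eqref{lsc} with $h=-\psi$ gives \eqref{c2}. \hf

\bigskip

These constraints do not say whether the point at infinity can actually be used. The Dirac measure at $\infty_G$ always satisfies them, even for the stable system $y(t+1)=y(t)/2$. The next section settles this question.

\section{The Zero--One Law at Infinity}\label{S-01}

\begin{Theorem}\label{T-01}
Assume (A1) and (A2) with $p>1$. Then exactly one of the following holds.

{\rm (T)} There are $a>0$ and $C<\infty$ such that, for every $y_0\in Y$ and every process in $\A(y_0)$,
$$\E|y(t)|^a\le C(1+|y_0|^a)\quad\hbox{for all }t.$$

{\rm (E)} For every $y_0\in Y$ there is a process in $\A(y_0)$ such that, almost surely,
$$\lim_{S\to\infty}\frac1S\,\#\{t<S\,|\ y(t)\in B_R\}=0\quad\hbox{for all }R.$$
\end{Theorem}

The alternatives are incompatible by Markov's inequality. To decide between them, consider for $R>0$ the auxiliary cost
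$$q_R(y):=\min\{1,(2-|y|/R)^+\}.$$
It equals $1$ on $B_R$ and vanishes outside $B_{2R}$. Let $v^R_S(y)$ be the value \eqref{VS} for this cost, and put $v^R:=\limsup_{S\to\infty}v^R_S$. By \eqref{copy}, all these functions are Lipschitz with constant $1/R$.

\subsection{The Case when All $v^R$ Vanish}

\begin{Proposition}\label{P-E}
If $v^R\equiv0$ for every $R$, then {\rm (E)} holds.
\end{Proposition}

{\bf Proof.} The Lipschitz bound makes the convergence $v_S^R\to0$ uniform on bounded sets. For $j=1,2,\dots$, choose $S_j$ with $v^j_{S_j}\le1/j$ on $Y\cap B_j$. For large $t$, let $j(t)$ be the largest $j\le t$ with $S_j\le t^{1/4}$. Then $j(t)$ increases to infinity.

We control the system in blocks. If at time $t$ no block is in progress and $|y(t)|\le j=j(t)$, start a block of length $S_j$ and use in it the optimal control for $v^j_{S_j}$. Outside blocks, use any admissible feedback.

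Let $t_1<t_2<\dots$ be the starting times of the blocks. Let $N_i$ be the number of visits to $B_{j(t_i)}$ during block $i$, and set
$$m_i:=\E[N_i|\F_{t_i}]\le S_{j(t_i)}/j(t_i).$$
Terms belonging to blocks that never start are set to zero. The blocks are disjoint, and those starting before $S$ end before $S+S^{1/4}$. Therefore $\sum_{t_i<S}m_i=o(S)$.

Since $0\le N_i\le t_i^{1/4}$ and $t_i\ge i$, the martingale $\sum_i(N_i-m_i)/t_i$ is bounded in $L^2$. By Kronecker's lemma, $\sum_{t_i<S}(N_i-m_i)=o(S)$ almost surely. For each $R$, all but finitely many visits to $B_R$ are counted in the $N_i$. \hf

\subsection{An Invariant Set and a Reference Point}

In the rest of this section we fix $R$ such that $v:=v^R$ is not identically zero, and we prove (T). Write $v_S:=v^R_S$ and $K:=Y\cap B_{2R}$. For $N\ge0$, let $\tau^N$ be the first time $t\ge N$ at which $y(t)\in K$.

\begin{Lemma}\label{L-Z}
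The function $v$ attains its supremum $s>0$ on $K$. The closed set $Z:=\{y\in Y\,|\ v(y)=s\}$ is invariant under all admissible processes, and
\begin{equation}\label{return}
\lim_{S\to\infty}\ \sup_{\A(z)}\Pr\{\tau^0\ge S\}=0\quad\hbox{for every }z\in Z.
\end{equation}
\end{Lemma}

{\bf Proof.} Let $s:=\max_Kv$ and $\varepsilon>0$. By compactness of $K$ and the Lipschitz bound, there is $C_\varepsilon$ such that $kv_k\le k(s+\varepsilon)+C_\varepsilon$ on $K$ for all $k$. Follow any process in $\A(y)$ until $\tau^0$, and control optimally for the remaining time. No cost is paid before $\tau^0$, so
$$Sv_S(y)\le S(s+\varepsilon)\Pr\{\tau^0<S\}+C_\varepsilon.$$
Consequently,
$$v(y)\le s\Big(1-\lim_{S\to\infty}\sup_{\A(y)}\Pr\{\tau^0\ge S\}\Big).$$
This shows that $s=\sup_Yv>0$, and it proves \eqref{return}.

Dynamic programming gives $Sv_S(y)\le1+(S-1)Pv_{S-1}(y,u)$ for $(y,u)\in G$. By Fatou's lemma, $v(y)\le Pv(y,u)$. If $y\in Z$, this forces $P(Z|y,u)=1$. \hf

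\bigskip

Property \eqref{return} gives no bound on expected return times. We first obtain such a bound at a single point.

\begin{Lemma}\label{L-ref}
For every $N\ge1$ there is $x\in Z\cap K$ with $\sup_{\A(x)}\E\tau^N<\infty$.
\end{Lemma}

{\bf Proof.} Suppose not, and fix $L>N/s$. For each $x\in Z\cap K$ there are a process in $\A(x)$ and an integer $n$ with $\E(\tau^N\wedge n)>L$. This strict inequality remains true if $K$ is replaced by $B_{2R+\lambda}$ in the definition of $\tau^N$, for small $\lambda>0$. By \eqref{copy}, the original inequality therefore holds for the copies of this process from all points close to $x$. Cover $Z\cap K$ by finitely many such neighborhoods. We obtain one integer $n$ and processes, depending measurably on their starting point in $Z\cap K$, for which $\E(\tau^N\wedge n)>L$.

Start in $Z\cap K$ and proceed in cycles. In each cycle, run the process just chosen up to its time $\tau^N\wedge n$. Then use any admissible feedback until the state lies in $K$, which may already be the case, and begin the next cycle. By invariance of $Z$, every cycle starts in $Z\cap K$.

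A cycle contains at most $N$ visits to $K$. The length of its first part is at most $n$ and has conditional mean greater than $L$. So the number $\nu$ of cycles started before time $S$ satisfies $L\,\E\nu\le S+n$. It follows that $Sv_S\le N(S+n)/L$ at the starting point. Hence $s\le N/L$, a contradiction. \hf

\subsection{Linear Bound on Hitting Times}

The next lemma uses the finite dimension of the state space.

\begin{Lemma}\label{L-geo}
There are a finite set $Z_0\subset Z$ and $r\ge2R$ such that each $y\in Z$ with $|y|>r$ has a point $z\in Z_0$ with
\begin{equation}\label{geo}
|y-z|\le|y|-2R-2.
\end{equation}
\end{Lemma}

{\bf Proof.} Cover the unit sphere by finitely many sets of diameter at most $1/2$. For each of them choose, if there is one, a point $z\in Z$ with $|z|\ge4R+4$ whose direction $z/|z|$ lies in that set. Let $Z_0$ consist of the chosen points. Take $r\ge4R+4$ with $Z_0\subset B_r$. If $y\in Z$ and $|y|>r$, some $z\in Z_0$ has its direction within $1/2$ of that of $y$. Then
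$$|y-z|\le(|y|-|z|)+|z|/2\le|y|-2R-2.$$
\hf

\begin{Proposition}\label{P-hit}
Let $\sigma$ be the first time $t\ge0$ at which $y(t)\in B_r$. There is $M<\infty$ such that $\E\sigma\le2M|y|$ for every $y\in Z$ and every process in $\A(y)$.
\end{Proposition}

The idea is as follows. A distant trajectory is pulled inward when its copy from a point of $Z_0$ returns to $K$. In the unlikely event that this copy is late, we pass to a second copy, started at the reference point of Lemma \ref{L-ref}. Since $p>1$, this change costs little.

\medskip

{\bf Proof.} By \eqref{return}, we can choose $N\ge1$ such that
\begin{equation}\label{N}
(|z|+2R)\Big(\sup_{\A(z)}\Pr\{\tau^0\ge N\}\Big)^{1-1/p}\le1\quad\hbox{for all }z\in Z_0.
\end{equation}
For this $N$, take $x$ from Lemma \ref{L-ref} and let $M:=\sup_{\A(x)}\E\tau^N$.

Let $y\in Z$ with $|y|>r$, and let $y(\cdot)$ be the trajectory of any process in $\A(y)$. Choose $z\in Z_0$ as in \eqref{geo}. Let $z(\cdot)$ be a copy of $y(\cdot)$ from $z$, and let $x(\cdot)$ be a copy of $z(\cdot)$ from $x$. Denote by $\tau_z^0$ and $\tau_x^N$ the corresponding hitting times of $K$ for these copies. Put $\Lambda:=\{\tau_z^0\ge N\}$, and define the stopping time
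$$\kappa:=\tau_z^0\ \hbox{ off }\Lambda,\qquad\kappa:=\tau_x^N\ \hbox{ on }\Lambda.$$
Then $\kappa\le\tau^N_x$, so $\E\kappa\le M$. Off $\Lambda$ we have $z(\kappa)\in K$, and on $\Lambda$ we have $x(\kappa)\in K$. In both cases,
$$|y(\kappa)|\le2R+|y(\kappa)-z(\kappa)|+|z(\kappa)-x(\kappa)|\,1_\Lambda.$$
By \eqref{copy}, H\"older's inequality, \eqref{geo} and \eqref{N},
\begin{equation}\label{drift}
\E|y(\kappa)|\le2R+|y-z|+|z-x|\,\Pr(\Lambda)^{1-1/p}\le|y|-1.
\end{equation}

We conclude as in drift criteria with random time steps (cf.\ \cite{MT}). Let $b_n\le n$ be the supremum of $\E(\sigma\wedge n)-2M|y|$ over all $y\in Z$ and all processes in $\A(y)$. If $|y|\le r$, this quantity is nonpositive. If $|y|>r$, we condition at $\kappa$ and use $y(\kappa)\in Z$ and \eqref{drift}:
$$\E(\sigma\wedge n)\le\E\kappa+b_n+2M\,\E|y(\kappa)|\le b_n-M+2M|y|.$$
Hence $b_n\le\max\{0,b_n-M\}$. Since $M\ge N\ge1$, this gives $b_n\le0$. Let $n\to\infty$. \hf

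\subsection{From Hitting Times to Moments}

Bounded mean return times do not by themselves prevent a loss of mass. We need a uniform estimate of their tails. Let $\rho$ be the first time $t\ge1$ at which $y(t)\in B_r$.

\begin{Lemma}\label{L-tail}
There are $\delta>0$ and $C_1<\infty$ such that every admissible process starting in $Z\cap B_r$ satisfies $\Pr\{\rho>k\}\le4C_1k^{-1-\delta}$ for all $k\ge1$.
\end{Lemma}

{\bf Proof.} Fix the process and $n\ge1$. Put
$$\pi_t:=\Pr\{\rho\wedge n>t\},\qquad X_t:=\|y(t)1_{\{\rho\wedge n>t\}}\|_p.$$
By Proposition \ref{P-hit} and \eqref{growth}, $\sum_t\pi_t\le C_1:=1+2M(r+c)$. For $k\ge1$, apply Proposition \ref{P-hit} at time $k$ and then H\"older's inequality:
\begin{equation}\label{t1}
\sum_{t\ge k}\pi_t=\E(\rho\wedge n-k)^+\le2M\,\E[\,|y(k)|\,1_{\{\rho\wedge n>k\}}]\le2MX_k\pi_k^{1-1/p}.
\end{equation}
From \eqref{growth} and Minkowski's inequality, $X_{t+1}\le X_t+c\,\pi_t^{1/p}$. As $X_0\le r$ and $\pi_0=1$, we obtain
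\begin{equation}\label{t2}
X_k\le(r+c)\sum_{t<k}\pi_t^{1/p}.
\end{equation}

Let $\beta:=(p-1)/2$ and $0<\delta\le\min\{1,\beta/2\}$. The sum $J:=\sum_{t\ge0}(t+1)^\delta\pi_t$ is finite because of the truncation. We use $(t+1)^\delta\le1+\delta\sum_{k=1}^tk^{\delta-1}$, then \eqref{t1}, then Young's inequality $(X_k/k)\pi_k^{1-1/p}\le(X_k/k)^p+\pi_k$. This gives
\begin{equation}\label{t3}
J\le C_1+2M\delta\sum_{k\ge1}k^{\delta-1}X_k\pi_k^{1-1/p}\le C_1+2M\delta\Big(J+\sum_{k\ge1}k^{\delta-p}X_k^p\Big).
\end{equation}
We bound the last sum as in the proof of Hardy's inequality. By \eqref{t2}, H\"older's inequality and $\sum_{t<k}(t+1)^{-1/2}\le2\sqrt k$,
$$X_k^p\le2^{p-1}(r+c)^p\,k^\beta\sum_{t<k}(t+1)^\beta\pi_t.$$
Moreover, $\beta-p=-1-\beta$ and $\sum_{k>t}k^{\delta-\beta-1}\le(1+2/\beta)(t+1)^{\delta-\beta}$. Changing the order of summation, we get
$$\sum_{k\ge1}k^{\delta-p}X_k^p\le C_2J,\qquad C_2:=2^{p-1}(r+c)^p(1+2/\beta).$$
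The constant $C_2$ does not depend on $\delta$, on $n$ or on the process. Fix $\delta$ so small that $2M\delta(1+C_2)\le1/2$. Then \eqref{t3} yields $J\le2C_1$. Since $\pi_t$ is nonincreasing, $\pi_k\,k^{1+\delta}/(1+\delta)\le J$. Taking $n>k$ completes the proof. \hf

\bigskip

{\bf Proof of Theorem \ref{T-01}.} By Proposition \ref{P-E}, it remains to prove (T) when some $v^R$ is not identically zero. Fix $x\in Z\cap K\subset B_r$, and let $x(\cdot)$ be the trajectory of a process in $\A(x)$. It stays in $Z$. Let $0<a\le1$.

If $x(t)\notin B_r$, the last visit to $B_r$ took place at a time $t-k$ with $1\le k\le t$. We condition at that time for each $k$. A process starting in $Z\cap B_r$ has $\|y(k)\|_p\le r+ck$ by \eqref{growth}. So H\"older's inequality and Lemma \ref{L-tail} give
$$\E|x(t)|^a\le r^a+\sum_{k\ge1}(r+ck)^a\big(4C_1k^{-1-\delta}\big)^{1-a/p}=:C_3.$$
Choose $a$ so small that $(1+\delta)(1-a/p)-a>1$. Then $C_3<\infty$.

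Finally, take any process in $\A(y_0)$ and let $x(\cdot)$ be its copy from $x$. By \eqref{copy}, $\E|y(t)|^a\le C_3+|y_0-x|^a$. This is (T). \hf

\section{LP Representation of the Abel and Ces\`aro Limits}\label{S-LP}

Theorem \ref{T-01} supplies the constraint that was missing in Section \ref{Compact}. Define
$$
\bar W(y_0):=\{\gamma\in\P(\bar G)\,|\ \hbox{\eqref{c1} and \eqref{c2} hold, and }\gamma(\{\infty_G\})=0\hbox{ in case (T)}\}.
$$
All these constraints are linear in $\gamma$. For $g\in C(\bar G)$, the dual constraints on a function $\psi$ are
\begin{equation}\label{dual}
\psi\in\Psi,\qquad\int_G\psi\,d\gamma\le\int_Gg\,d\gamma\ \ \forall\gamma\in W,\qquad\psi\le g_\infty\ \hbox{ in case (E)}.
\end{equation}
We also introduce the pathwise long-run average value
$$
w(y_0):=\inf_{\A(y_0)}\E\Big[\limsup_{S\to\infty}\frac1S\sum_{t=0}^{S-1}g(y(t),u(t))\Big].
$$

\begin{Theorem}\label{T-LP}
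Assume (A1)--(A3) with $p>1$, and let $y_0\in Y$.

{\rm (a)} For every $g\in C(\bar G)$,
\begin{equation}\label{main}
\lim_{\alpha\to1^-}V_\alpha(y_0)=\lim_{S\to\infty}V(S,y_0)=w(y_0)=\min_{\gamma\in\bar W(y_0)}\int_{\bar G}g\,d\gamma=\max_{\psi}\psi(y_0),
\end{equation}
where the maximum is over the functions satisfying \eqref{dual}. The convergence is uniform on bounded sets of initial states. If $g$ does not depend on $u$, then (A3) is not needed.

{\rm (b)} The sets $\Gamma_\alpha(y_0)$ and $\Gamma(S,y_0)$ converge to $\bar W(y_0)$ in the Hausdorff distance on $\P(\bar G)$, as $\alpha\to1^-$ and $S\to\infty$.
\end{Theorem}

By Fatou's lemma, the equality with $w(y_0)$ implies that for each $\varepsilon>0$ a single process is $\varepsilon$-optimal for all large $S$ and all $\alpha$ close to $1$. For compact state spaces, dual formulas of this kind are found in \cite{BQR,RV}. The use of stationary processes and Birkhoff's theorem in the next lemma follows \cite{VZ}.

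\begin{Lemma}\label{L-w}
In the setting of Theorem \ref{T-LP}(a), the functions $V_\alpha$, $V(S,\cdot)$ and $w$ have a common modulus of continuity, and $w$ satisfies \eqref{dual}.
\end{Lemma}

{\bf Proof.} Let $\mu$ be a modulus of continuity of $g$, and let $|y_0-y_0'|\le\lambda^2$. By \eqref{copy} and (A3), outside an event of probability at most $\lambda$, the running costs of a process in $\A(y_0)$ and of its copy from $y_0'$ differ by at most $\mu(\lambda+\omega(\lambda))$ at all times. Hence the values at $y_0$ and $y_0'$ differ by at most
$$\mu(\lambda+\omega(\lambda))+2\lambda\max|g|.$$
If $g$ does not depend on $u$, the same holds without (A3) and with $\omega=0$.

To prove $w(y)\le Pw(y,u)$, fix a countable dense set $\{z_i\}\subset Y$ and a $\lambda$-optimal process for each $w(z_i)$. Apply $u$ at $y$. Then choose the first $z_i$ within $\lambda^2$ of $y(1)$, and continue with the copy from $y(1)$ of the process chosen for $z_i$. The first step does not affect the long-run average. By the preceding estimate, the cost of this process is at most $Pw(y,u)+o(1)$ as $\lambda\to0$. Thus $w\in\Psi$.

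Let $\gamma\in W$, and disintegrate it into its $y$-marginal and a kernel $\gamma(du|y)$. Draw $y(0)$ from the marginal and each $u(t)$ from $\gamma(du|y(t))$. The resulting admissible process is stationary, and $(y(t),u(t))$ has law $\gamma$. By Birkhoff's theorem, its average cost converges almost surely to a random variable with mean $\int g\,d\gamma$. Conditioning on $y(0)$ gives $\int w\,d\gamma\le\int g\,d\gamma$.

In case (E), the process provided by Theorem \ref{T-01} has average cost $g_\infty$ almost surely. Hence $w\le g_\infty$. \hf

\bigskip

{\bf Proof of Theorem \ref{T-LP}.} (a) Let $\psi$ satisfy \eqref{dual}, and let $\gamma\in\bar W(y_0)$. Put $b:=g_\infty$ in case (E) and $b:=\sup\psi$ in case (T). Then $\psi-b$ is a nonpositive element of $\Psi$. Also, $\gamma|_G$ is zero or a multiple of a measure in $W$. By \eqref{c2} and \eqref{dual},
\begin{equation}\label{weak}
\psi(y_0)\le b+\int_G(\psi-b)\,d\gamma\le b\,\gamma(\{\infty_G\})+\int_Gg\,d\gamma=\int_{\bar G}g\,d\gamma.
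\end{equation}

Every limit of occupational measures as in Proposition \ref{P-lim} belongs to $\bar W(y_0)$. Indeed, in case (T) the moment bound leaves no mass at infinity. Apply this to nearly optimal measures, and use \eqref{weak} with $\psi=w$. We obtain
$$
w(y_0)\le\inf_{\gamma\in\bar W(y_0)}\int_{\bar G}g\,d\gamma\le\liminf_{S\to\infty}V(S,y_0)\le\limsup_{S\to\infty}V(S,y_0)\le w(y_0),
$$
where the last inequality is Fatou's lemma. The same chain holds for $V_\alpha$, because the upper Abel limit of a bounded sequence does not exceed its upper Ces\`aro limit. The infimum is attained at a limit of nearly optimal measures. By \eqref{weak}, the maximum in \eqref{main} is attained at $\psi=w$. Equicontinuity gives uniform convergence on bounded sets.

(b) The nonempty closed subsets of $\P(\bar G)$ form a compact space in the Hausdorff distance. Let $\Gamma$ be the limit of the closures of $\Gamma(S_k,y_0)$, or of $\Gamma_{\alpha_k}(y_0)$, along some sequence. The set $\Gamma$ is compact, convex and contained in $\bar W(y_0)$. By (a), every $g\in C(\bar G)$ has the same minimal integral over $\Gamma$ as over $\bar W(y_0)$. The separation theorem gives $\Gamma=\bar W(y_0)$. \hf

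\begin{Corollary}
Assume (A1)--(A3) with $p>1$, and suppose that {\rm (E)} fails. Then, for every bounded continuous $g$ on $G$, the Abel and Ces\`aro limits exist and equal $\inf_{\gamma\in\bar W(y_0)}\int_Gg\,d\gamma$.
\end{Corollary}

{\bf Proof.} By (T) and part (b), all measures in $\Gamma_\alpha(y_0)$, $\Gamma(S,y_0)$ and $\bar W(y_0)$ have uniformly bounded moments of order $a$. So replacing $g$ by $q_Rg\in C(\bar G)$ changes all the values by $O(R^{-a})$, uniformly in $\alpha$ and $S$. Apply \eqref{main} and let $R\to\infty$. \hf

\bigskip

{\bf Example.} Take the system $y(t+1)=y(t)+u(t)$ with $Y=[0,\infty)$ and $u\in\{0,1\}$. It is shown in \cite{Sh} that $W=\P(Y\times\{0\})$. We are in case (E), and \eqref{dual} reads
$$\psi(y)\le\psi(y+1),\qquad\psi(y)\le g(y,0),\qquad\psi\le g_\infty.$$
For every $g\in C(\bar G)$, both limits therefore equal $\inf_{k\ge0}g(y_0+k,0)$, the infimum being over integers. This value can depend on $y_0$, and it need not be attained by any bounded trajectory.

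\section{The Case $p=1$}\label{S-ex}

The mechanism of the following example is a temporary gain followed by permanent damage, as in \cite{LS}. The point is to realize it with nonexpansive dynamics and a cost of finite support.

\begin{Theorem}\label{T-ex}
There is a system on a discrete closed set $Y\subset\R^2$, with the $\ell^1$ norm and two controls, which satisfies (A1)--(A3) with $p=1$ and has the following properties. For some cost $g$ of finite support and some $y_0$, the values $V(S,y_0)$ have no limit. Neither {\rm (T)} nor {\rm (E)} holds.
\end{Theorem}

{\bf Proof.} Let $b:=10^4$, $h_0:=0$ and $h_{k+1}:=b(h_k+1)$. A state is a pair $(h,e)$ with a level $h\in\{h_0,h_1,\dots\}$ and a flag $e\in\{0,1\}$. The noise $\xi$ is uniform on $[0,1]$, and the two controls act as follows:
$$
\begin{array}{lll}
\hbox{\em gamble:}&(h,e)\mapsto(b(h+1),e)\ \hbox{ if }\xi\le1/b,&(h,e)\mapsto(0,e)\ \hbox{ otherwise};\\[3pt]
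\hbox{\em hold:}&(h,e)\mapsto(0,1)\ \hbox{ if }\xi\le1/(h+1),&(h,e)\mapsto(h,e)\ \hbox{ otherwise}.
\end{array}
$$
The cost is $1+2e$ at level $0$ and is zero at all other levels. The initial state is $y_0=(0,0)$.

{\em Nonexpansivity.} Use the same control and the same noise at $(h,e)$ and $(h',e')$, where $h\le h'$. Gambling preserves the expected distance. After holding, the expected distance is at most
$$
\Big(\frac1{h+1}-\frac1{h'+1}\Big)(h'+1)+\frac h{h+1}(h'-h)+|e-e'|=h'-h+|e-e'|.
$$
So (A1) and (A3) hold with $p=1$, and (A2) is clear.

{\em The horizons $h_k$.} Gamble until level $h_k$ is reached, and then hold forever. Reaching $h_k$ requires $k$ consecutive successes. The waiting time has mean $b+\dots+b^k=h_k$ and consists of a geometric number of independent attempts. After division by $h_k$, it converges in law to a standard exponential variable. So does the subsequent stay at level $h_k$, which is geometric with mean $h_k+1$ and independent of the waiting time. The cost is at most $1$ during the wait, $0$ during the stay and $3$ afterwards. Hence
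$$
\limsup_kV(h_k,y_0)\le\int_0^1\big[\exp(-s)+3\big(1-(1+s)\exp(-s)\big)\big]ds=8\exp(-1)-2<0.95.
$$

{\em The horizons $100h_k+1$.} Put $n:=100h_k$ and take any process in $\A(y_0)$. Among the times $t<n$, let $A_e$ be the expected number of gambles with flag $e$. Let $H_e$ be the expected number of holds at a positive level with flag $e$, and let $O$ be the expected number of holds at level $0$. Then $A_0+A_1+H_0+H_1+O=n$. Looking at the state that follows each action, we see that
$$\E\sum_{t=1}^ng(y(t))\ge(1-1/b)(A_0+3A_1+O).$$

A gamble with flag $1$ increases the product $he$ by $1$ in mean. A hold at a positive level with flag $1$ decreases it by at least $1/2$ in mean. Other actions leave it unchanged. As $he$ is nonnegative and starts at zero, $H_1\le2A_1$.

Each hold with flag $0$ at a level at most $h_k$ sets the flag with probability at least $1/(h_k+1)$, and the flag is set at most once. Such holds therefore contribute at most $h_k+1$ to $H_0$. Since $\E h(t)\le t$, Markov's inequality shows that higher levels contribute at most $n^2/h_{k+1}\le h_k$. Thus
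$$A_0+3A_1+O\ge n-H_0\ge98h_k-1,$$
and $\liminf_kV(100h_k+1,y_0)>0.97$. So the Ces\`aro limit does not exist.

The proof of Theorem \ref{T-LP} uses $p>1$ only through the alternative between (T) and (E). Hence neither of them holds. \hf

\bigskip

The same example shows that finite dimension is essential. Map $(h,e)$ to $(1_{[0,h]},e)$ in the Hilbert space $L^2(0,\infty)\times\R$. The squared distance between two images equals the $\ell^1$ distance between the original points. The transported system thus satisfies (A1)--(A3) with $p=2$, and all bounded subsets of its state space are finite. Yet it has no Ces\`aro limit.

Finally, in case (E) the requirement that $g$ have a limit at infinity cannot be dropped. For $y(t+1)=y(t)+1$ on $[0,\infty)$ and $g(y)=\sin\log(1+y)$, the averages do not converge.

\end{document}
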